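\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE\bf Sliding-Mode Nash Equilibrium Seeking in Large Gaussian Games: Threshold and Settling Time of the Sampled Relay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the interaction threshold and the exact order of the settling time of relay-based Nash equilibrium seeking in large random quadratic games. The Hessian of the $N$-player game is $-I+W$, where $W$ has independent centered Gaussian entries of variance $g^2/N$. The initial errors are bounded and independent of each other and of $W$. Each player measures only its own payoff and applies a relay once per probing period, whose normalized length $h$ is small but at least $N^{-1/8}$. The following statements hold with high probability over the first $N^{1/7}$ periods. For every $g<1$, the root-mean-square error of the estimates falls to $\max\{\eps,\mathcal O(h)\}$ in time $\mathcal O(2^{\log^*(1/\eps)})$, where $\log^*$ is the iterated logarithm. These games are not diagonally dominant, and for $g>1/\sqrt2$ they are not monotone. For uniformly distributed initial errors and $\eps\ge h$, we prove a matching lower bound. Finite-time convergence is therefore lost in the large-population limit, although the decay beats every tower of exponentials of fixed height. For the same initial errors and $g>1$, the error stays bounded away from zero. If $g<1$ and the relay has the usual linear boundary layer, the upper bounds hold for all time and the estimates converge to the equilibrium.
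\end{abstract}

\section{INTRODUCTION}

In a noncooperative game, a Nash equilibrium is a profile of actions that no player wishes to change alone. Nash equilibrium seeking (NES) asks whether the players can reach it when each of them sees only its own payoff. Frihauf, Krsti\'c and Ba\c{s}ar \cite{FKB} achieved this with the sinusoidal perturbations of extremum seeking \cite{KW}, under a diagonal dominance condition and at an exponential rate.

Nonsmooth feedback promises more. Poveda, Krsti\'c and Ba\c{s}ar \cite{PKB} obtained practical fixed-time convergence in potential and strongly monotone games. Rodrigues, Oliveira, Krsti\'c and Ba\c{s}ar \cite{ROKB} proposed a simpler rule from sliding mode control (SMC): every player moves at constant speed, following the sign of its pseudogradient estimate. For a diagonally dominant duopoly, they showed that the relay system $\dot{\tilde\theta}=K\sgn(H\tilde\theta)$ settles in finite time.

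Two questions arise when there are many players. How much interaction does the relay tolerate, and does its finite-time property survive? Under diagonal dominance, each player can overpower all opponents at once. The other standard SMC conditions, such as definiteness or diagonal stability \cite{U,HKB}, are also only sufficient. We study both questions in the random model introduced by May \cite{May}, where $H=-I+W$ and the entries of $W$ have variance $g^2/N$. The off-diagonal absolute row sums are then of order $\sqrt N$. The largest eigenvalue of $(H+H^T)/2$ tends to $\sqrt2g-1$, so monotonicity fails for $g>1/\sqrt2$.

The closest analyses of such models use dynamical mean-field theory. It was developed for neural networks in \cite{SCS} and has been applied to random games by methods of statistical physics \cite{GF,CG}. Rigorous versions for smooth dynamics on fixed time intervals include \cite{BAG}; see \cite{Tou} for a recent account. We know of no earlier result on the threshold or the settling time of relay feedback in this model.

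We analyze the payoff-driven loop in which the relay acts once per probing period $h\ge N^{-1/8}$, over $N^{1/7}$ periods, from initial errors independent of $W$. The threshold is $g=1$ (Theorems~\ref{th:upper} and~\ref{th:super}). Below it, the time needed to reach a root-mean-square accuracy $\eps$ above the $\mathcal O(h)$ residual is
\[
\Theta\bigl(2^{\log^*(1/\eps)}\bigr)
\]
(Theorems~\ref{th:upper} and~\ref{th:lower}). For $h\le N^{-1/10}$, the time needed for \emph{all} players to settle is $\Theta(2^{\log^*N})$ (Corollary~\ref{cor}). All lower bounds are for uniformly distributed initial errors. By comparison, a proportional law with fixed gain needs a time of order $\log(1/\eps)$.

This law has a simple cause. Suppose the error is $\eps$ at time $t$. A fraction of the players, exponentially small in a power of $1/\eps$, has been pushed away from the equilibrium at full speed since time zero. These players need another $t$ units of time to return, and meanwhile they disturb everyone else. Thus each exponentiation of the accuracy doubles the elapsed time.

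\section{Large Game with Quadratic Payoffs: General Formulation}

Player $i\in\{1,\dots,N\}$ chooses $\theta_i\in\mathbb R$ and receives a payoff $J_i(\theta)$ that is a quadratic polynomial in $\theta$. The pseudogradient $G_i=\partial J_i/\partial\theta_i$ is
\begin{equation}
G(\theta)=H(\theta-\theta^*),\qquad H=-I+W,
\end{equation}
where the $W_{ij}$ are independent $\mathcal N(0,g^2/N)$ variables and $g>0$ is fixed. The terms of $J_i$ that do not involve $\theta_i$ are arbitrary. With probability tending to one, $H$ is invertible with negative diagonal, and $\theta^*$ is the unique Nash equilibrium.

For $u,v\in\mathbb R^N$, let $\langle u,v\rangle=N^{-1}\sum_iu_iv_i$ and $\|v\|_N=\langle v,v\rangle^{1/2}$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_\infty$ for the maximum norm. The iterated logarithm is defined by
\[
E_0=1,\quad E_{k+1}=e^{E_k},\quad \log^*u=\min\{k\ge0:E_k\ge u\}.
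\]
Constants $c,C>0$ depend only on $g$ and may change from line to line.

\subsection{Nash Equilibrium Seeking}

Each player holds an estimate $\hat\theta_i$ constant during a probing period of length $T=2\pi/\omega$ and plays $\theta_i(t)=\hat\theta_i+a\sin(i\omega t)$, with $a>0$. At the end of the period it computes
\begin{equation}\label{eq:demod}
\hat G_i=\frac1T\int_{kT}^{(k+1)T}\frac2a\sin(i\omega t)J_i(\theta(t))\,dt=G_i(\hat\theta).
\end{equation}
To see the equality, expand $J_i$ around $\hat\theta$. The constant and quadratic terms give odd periodic integrands. Of the linear terms, only the $i$th survives.

Unlike \cite{ROKB}, we integrate before applying the relay. The order matters: while $J_i>0$, the sign of the integrand in \eqref{eq:demod} is that of $\sin(i\omega t)$ and carries no information about $G_i$.

\subsection{Distributed Variable Structure Actions}

With a gain $K>0$, the update is
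\begin{equation}\label{eq:law}
\hat\theta_i\leftarrow\hat\theta_i+KT\,\sigma\bigl(\hat G_i/(KT)\bigr).
\end{equation}
Here $\sigma:\mathbb R\to[-1,1]$ is any Borel function with $\sigma(v)=\sgn(v)$ for $|v|>1$. The choice $\sigma=\sgn$ gives the sampled version of the relay system of \cite{ROKB}. The choice $\sigma(v)=\sat(v):=\max\{-1,\min\{v,1\}\}$ is the usual linear boundary layer of discrete-time SMC \cite{BFU}.

\subsection{Time-Scaling and Closed-Loop System}

Let $R$ bound the initial errors. Put $x=(\hat\theta-\theta^*)/R$ and measure time in units of $R/K$. The probing period becomes $h=2\pi K/(R\omega)$, and the closed loop is exactly
\begin{equation}\label{eq:loop}
x(t+h)=x(t)+h\,\sigma\Bigl(\frac{Wx(t)-x(t)}h\Bigr),
\end{equation}
with $\sigma$ applied to each component. Let
\[
m=\lfloor N^{1/7}\rfloor,\qquad \T=\{0,h,\dots,mh\}.
\]

\begin{assumption}\label{as}
The initial errors $x_i(0)\in[-1,1]$ are independent of each other and of $W$; they may be deterministic. The period satisfies $N^{-1/8}\le h\le1$.
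\end{assumption}

The horizon $mh$ is at least $N^{1/56}/2$, which is far larger than $2^{\log^*N}$. Throughout, $N$ is large. \emph{With high probability} means with probability tending to one as $N\to\infty$, uniformly in $h$, $\sigma$ and the laws of the $x_i(0)$.

We compare each player with the scalar rate limiter
\begin{equation}\label{eq:rl}
z(t+h)=\operatorname{median}\{z(t)-h,\ y(t),\ z(t)+h\}.
\end{equation}
Let $F_{s,t}(\xi,y)$ be its state at time $t$ when $z(s)=\xi$. Arguments of signals are always multiples of $h$.

\begin{lemma}\label{lem:rl}
(a) The map $(\xi,y)\mapsto F_{s,t}(\xi,y)$ is odd, nondecreasing in every argument, and commutes with adding one constant to all arguments. It is $1$-Lipschitz in the maximum norm. Two solutions with the same input keep their order, and their distance does not increase.

(b) For $s<t$,
\[
|F_{s,t}(\xi,y)|\le\max\Bigl\{|\xi|-(t-s),\ \max_{s\le v<t}\bigl[|y(v)|-(t-v-h)\bigr]\Bigr\}.
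\]

(c) The signals $\hat x_i(t):=F_{0,t}(x_i(0),(Wx)_i)$ satisfy $\|\hat x(t)-x(t)\|_\infty\le2h$.

(d) Let two solutions with the same input be bounded in absolute value by $B\ge h$ on $[s,s+\tau]$, where $\tau>0$. Put
\[
V^2=\frac h\tau\sum_{s\le v<s+\tau}\Bigl(1+\frac{|y(v+h)-y(v)|}h\Bigr)^2.
\]
Then their distance $d$ at time $s+\tau$ satisfies
\begin{equation}\label{eq:gap}
d^2\le324\,V^2\bigl(B^3/\tau+Bh\bigr).
\end{equation}
\end{lemma}

\textit{Proof:} The first three properties in (a) hold for one step of \eqref{eq:rl}, and they imply the others. Part (b) follows by iterating $|z(t+h)|\le\max\{|z(t)|-h,|y(t)|\}$.

For (c), write $y_i=(Wx)_i$. If $x_i>y_i+h$, then $x_i$ falls by $h$. If $y_i\ge\hat x_i+h$, then $\hat x_i$ rises by $h$. In both cases $x_i-\hat x_i$ does not increase. Otherwise, $x_i(t+h)\le y_i(t)+2h$ and $\hat x_i(t+h)\ge y_i(t)$. By induction $x_i-\hat x_i\le2h$, and the opposite bound is symmetric.

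For (d), note that $V\ge1$ and $d\le2B$. Hence \eqref{eq:gap} is immediate if $d<3h$ or $\tau<6B$. Assume neither holds. Call the solutions $z\le z'$ and put $w=y-z$. Throughout the interval, $z'-z\ge d\ge3h$. Thus $z$ rises by $h$ when $w\ge d/3$, and $z'$ falls by $h$ when $w\le2d/3$. Call a step \emph{central} if both inequalities hold. It reduces the distance by $2h$, so there are at most $B/h$ central steps.

The interval contains $n\ge\tau/(6B)$ disjoint blocks of $\lfloor2B/h\rfloor+1$ steps. Neither solution can move in one direction at full speed for a whole block. Each block therefore contains a step with $w<d/3$ and a step with $w>2d/3$, and we may choose them with only central steps in between. If block $l$ has $\mu_l$ central steps, the Cauchy--Schwarz inequality gives
\[
d^2/9\le(\mu_l+1)\sum_{v\in\text{block }l}\bigl(h+|y(v+h)-y(v)|\bigr)^2.
\]
Take square roots, sum over $l$, and apply Cauchy--Schwarz again. This gives $n^2d^2/9\le(B/h+n)h\tau V^2$, which implies \eqref{eq:gap}. \hfill$\square$

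\subsection{Average Closed-Loop System}

We now average over the players. Fix a realization of $W$ and $x(0)$, and hence of the trajectory $x$. On an auxiliary probability space, take a centered Gaussian process $Y$ on $\T$ and an independent variable $\xi$ whose law is the average of the laws of the $x_i(0)$. The \emph{average system} is defined by
\begin{equation}\label{eq:av}
\E\,Y(s)Y(t)=g^2\langle x(s),x(t)\rangle,\qquad z(t)=F_{0,t}(\xi,Y).
\end{equation}
The symbols $\E$, $\PP$ and $\|\cdot\|_{L^p}$ always refer to this auxiliary space.

The next lemma uses the Gaussian conditioning method of \cite{Bol,BM}, combined with a covering argument in the manner of \cite{LW}.

\begin{lemma}\label{lem:av}
Let $g>0$ and let Assumption~\ref{as} hold. With high probability, the following statements hold for all $s,t\in\T$, all probability vectors $(\mu_v)_{v\in\T}$, and all $u$ in the span of $\{x(v):v\in\T\}$:
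\begin{gather}
|\langle\hat x(s),\hat x(t)\rangle-\E z(s)z(t)|\le h^2,\label{eq:gram}\\
\Bigl|\frac1N\sum_i(\hat x_i(t)-t-\tfrac12)_+-\E(z(t)-t-\tfrac12)_+\Bigr|\le h^2,\label{eq:test}\\
\Bigl|\,\Bigl\|\sum_v\mu_vx(v)\Bigr\|_N-\Bigl\|\sum_v\mu_vz(v)\Bigr\|_{L^2}\Bigr|\le3h,\label{eq:norm}\\
|\langle x(0),x(t)\rangle-\E\,\xi z(t)|\le3h,\label{eq:corr}\\
\|Wu\|_\infty\le C\sqrt m\,\|u\|_N,\label{eq:sup}\\
\|Wu\|_N\le g(1+N^{-1/4})\|u\|_N.\label{eq:op}
\end{gather}
\end{lemma}

\textit{Proof:} Apply the Gram--Schmidt process for $\langle\cdot,\cdot\rangle$ to $x(0),\dots,x(mh)$. When a vector lies in the span of its predecessors, add a new unit vector by a fixed measurable rule. This yields orthonormal $e_0,\dots,e_m$. By \eqref{eq:loop}, $e_k$ is a function of $x(0),We_0,\dots,We_{k-1}$. Given these variables, the restriction of $W$ to the orthogonal complement of $e_0,\dots,e_{k-1}$ keeps its original Gaussian law. Therefore the matrix $\Gamma$ with columns $We_k/g$ has independent standard Gaussian entries and is independent of $x(0)$.

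Let $\Gamma_i$ be its rows. By the standard Gaussian norm bounds \cite{DS}, outside an event of probability $(N+1)e^{-m/2}$,
\[
\max_i\|\Gamma_i\|\le2\sqrt{m+1},\qquad\|\Gamma\|\le\sqrt N+2\sqrt{m+1}.
\]
This proves \eqref{eq:sup} and \eqref{eq:op}.

If $\beta(t)\in\mathbb R^{m+1}$ lists the coordinates of $x(t)$, then $(Wx(t))_i=g\Gamma_i\beta(t)$ and $\|\beta(t)\|\le1+mh\le2mh$. First replace $\beta$ by a deterministic array with the same bound. The paths $t\mapsto F_{0,t}(x_i(0),g\Gamma_i\beta)$ are then independent over $i$ and bounded by $2mh$. By Hoeffding's inequality \cite{BLM}, each empirical mean in \eqref{eq:gram} or \eqref{eq:test} is within $h^2/2$ of its expectation, except with probability $2e^{-N/(128m^4)}$.

The admissible arrays have a net of mesh $1/N$, in the norm $\max_t\|\beta(t)\|$, with at most $(1+4mN)^{(m+1)^2}$ points. Since $m^2\log N=o(N/m^4)$, a union bound covers the net and all $s,t$. By Lemma~\ref{lem:rl}(a), moving $\beta$ by $1/N$ changes each empirical mean and each expectation by at most $Cm^{3/2}h/N\le h^2/4$. Thus the error is at most $h^2$ for every array, including the actual one. For that array, the expectations are those of \eqref{eq:av}. This proves \eqref{eq:gram} and \eqref{eq:test}.

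Finally, \eqref{eq:norm} and \eqref{eq:corr} follow from \eqref{eq:gram} and Lemma~\ref{lem:rl}(c). \hfill$\square$

\section{Stability Analysis}

In all the proofs below, we fix a realization for which the conclusions of Lemma~\ref{lem:av} hold.

\subsection{Convergence Below the Threshold}

\begin{theorem}\label{th:upper}
Let $0<g<1$ and let Assumption~\ref{as} hold. There is $C=C(g)$ such that, with high probability, for all $\eps\in(0,1]$ and $t\in\T$,
\begin{align}
\|x(t)\|_N&\le\max\{\eps,Ch\}&&\text{if }t\ge C\,2^{\log^*(1/\eps)},\label{eq:main}\\
\|x(t)\|_\infty&\le CN^{1/14}h&&\text{if }t\ge C\,2^{\log^*(1/h)}.\label{eq:mainsup}
\end{align}
If $\sigma=\sat$, these bounds also hold at all sampling times beyond $\T$, and $x(t)\to0$.
\end{theorem}

In the original variables, the actions enter a residual set of root-mean-square size $\mathcal O(a+K/\omega)$ within time $C(R/K)2^{\log^*(1/h)}$.

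\textit{Proof:} Put $\vartheta=(1+g)/2$. For real $s\ge0$, let
\[
q(s)=\max\{\|x(t)\|_N:\ t\in\T,\ t\ge s\},
\]
with $q(s)=0$ beyond the horizon.

\emph{Step 1: Gaussian estimates.} Write $Y(v)=g\gamma^T\beta(v)$, with $\gamma$ a standard Gaussian vector and $\|\beta(v)\|=\|x(v)\|_N$. By Lemma~\ref{lem:rl}(a), $F_{s,t}(0,Y)$ is an odd function of $\gamma$ with Lipschitz constant $gq(s)$. The Gaussian Poincar\'e inequality \cite{BLM} bounds the variance by the square of the Lipschitz constant, so
\begin{equation}\label{eq:poinc}
\|F_{s,t}(0,Y)\|_{L^2}\le g\,q(s).
\end{equation}
Since $|z(t)-F_{0,t}(0,Y)|\le1$, \eqref{eq:norm} gives $q(0)\le gq(0)+1+3h$. Hence
\begin{equation}\label{eq:Q}
q(0)\le Q:=4/(1-g).
\end{equation}

Each increment of $Y$ has standard deviation at most $h$. Let $I$ be a set of consecutive times with first point $v$ and diameter at most $\eta$. Put $Y_I=\max_I|Y|$ and $\alpha=q(v)+\eta$. Bounding $Y_I$ by $|Y(v)|$ plus the absolute increments gives, for $p\ge2$ and $u\ge0$,
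\begin{equation}\label{eq:block}
\|Y_I\|_{L^p}\le\alpha\sqrt p,\qquad \E(Y_I-u)_+^8\le C\alpha^8e^{-cu^2/\alpha^2}.
\end{equation}
The second bound follows from the first by the Markov and Cauchy--Schwarz inequalities.

\emph{Step 2: one descent.} We show that there are constants $A_0,C_0,c_0$ with the following property. If $q(s)\le\delta$, where $0<\delta\le Q$, and $A\ge A_0$, then
\begin{equation}\label{eq:descent}
q(s')\le\max\{C_0h,\ s'e^{-c_0A^2}\},\quad s':=2s+3+\frac{A\delta}{1-\vartheta}.
\end{equation}

Let $L\ge1$ be a constant to be chosen, and take $A_0=4L$ and $C_0\ge1$. Put $\delta_j=\vartheta^j\delta$, $t_0=2s+3$ and $t_{j+1}=t_j+A\delta_j$, so that $t_j\le s'$. Suppose that $q(t_i)\le\delta_i$ for $i\le j$, as is true for $j=0$. Suppose also that $\eta:=\delta_j$ exceeds the bound in \eqref{eq:descent}. It suffices to prove $q(t_{j+1})\le\vartheta\eta$.

Fix $t\in\T$ with $t\ge t_{j+1}$. Choose a multiple $\tau$ of $h$ in $[L\eta,2L\eta]$ and put $r=t-\tau$. Then $r\ge t_j+A\eta/2$. We first show that
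\begin{equation}\label{eq:L8}
\|z(r)\|_{L^8}\le C\eta,
\end{equation}
with $C$ independent of $L$ and $A$.

Let $\bar s\le s+1$ be the first sampling time not before $s$. The speed limit gives $|z(\bar s)|\le1+\bar s\le r-\bar s$. Split the times in $[\bar s,r)$ into the sets $I_k=\{v:k\eta<r-v\le(k+1)\eta\}$, $k\ge0$. By Lemma~\ref{lem:rl}(b),
\[
|z(r)|\le h+\max_k\,(Y_{I_k}-k\eta)_+.
\]
We bound the eighth moment of the maximum by the sum of the eighth moments. The sets contained in $[t_j,\infty)$ have $\alpha\le2\eta$. By \eqref{eq:block}, they contribute at most $C\eta^8\sum_ke^{-ck^2}\le C\eta^8$.

Any other nonempty $I_k$ starts at some $v<t_j$. Then $r-v\ge A\eta/2$, so $k\ge A/4\ge1$. If $t_i\le v<t_{i+1}$, then $q(v)\le2\delta_{i+1}$ and $r-v\ge A\delta_{i+1}/2$. If $v<t_0$, then $q(v)\le\delta_0$ and $r-v\ge A\delta_0/2$. In both cases $q(v)\le4(r-v)/A$, and therefore
\[
\alpha\le\min\{12k\eta/A,\ 2Q\}.
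\]
There are at most $Cs'/\eta$ such sets. They contribute at most $C(s'/\eta)e^{-9c_0A^2}$ for a suitable $c_0>0$. This is at most $C\eta^8$, because $\eta\ge s'e^{-c_0A^2}$ and $s'\ge1$. Hence \eqref{eq:L8} holds.

Now compare $z$ on $[r,t]$ with the solution restarted from zero at time $r$. Both are bounded by $B=h+|z(r)|+\max_{[r,t]}|Y|$. Covering $[r,t]$ by at most $2L+1$ blocks, we get $\|B\|_{L^8}\le CL^{1/8}\eta$ from \eqref{eq:block} and \eqref{eq:L8}. The quantity $V$ of Lemma~\ref{lem:rl}(d) satisfies $\|V^2\|_{L^2}\le C$. Thus $d=|z(t)-F_{r,t}(0,Y)|$ obeys
\[
\E d^2\le C\bigl(L^{-5/8}\eta^2+L^{1/8}\eta h\bigr).
\]
Combining this with \eqref{eq:norm}, \eqref{eq:poinc} and $h\le\eta/C_0$ gives
\[
\|x(t)\|_N\le\eta\Bigl[g+C\bigl(L^{-5/8}+L^{1/8}/C_0\bigr)^{1/2}+3/C_0\Bigr].
\]
Choose $L$ large and then $C_0$ large. The bracket is then at most $\vartheta$, which proves \eqref{eq:descent}.

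\emph{Step 3: iteration.} Apply \eqref{eq:descent} with $s=0$, $\delta=Q$ and a large constant $A$. The resulting time $s_0$ is a large constant, and $q(s_0)\le\max\{C_0h,1/s_0\}$. Define
\[
b_0=s_0,\quad b_{k+1}=e^{b_k},\quad s_{k+1}=2s_k+3+\frac1{1-\vartheta}.
\]
If $s_0$ is large enough, then $s_k\le b_k$ and $s_{k+1}e^{-c_0b_k^2}\le1/b_{k+1}$ for all $k$. We claim that
\[
q(s_k)\le\max\{C_0h,1/b_k\}.
\]
If $C_0h\ge1/b_k$, the induction step follows from the monotonicity of $q$. Otherwise it follows from \eqref{eq:descent} with $\delta=1/b_k$ and $A=b_k$. Since $b_k\ge E_k$ and $s_k\le C2^k$, we obtain \eqref{eq:main}.

Taking $\eps=h$, we have $q(s)\le Ch$ at $s=C2^{\log^*(1/h)}$. By \eqref{eq:sup}, $\|Wx(v)\|_\infty\le C\sqrt m\,h$ for $v\ge s$. Lemma~\ref{lem:rl}(b), started at $\bar s$ as in Step 2, and Lemma~\ref{lem:rl}(c) give $\|x(t)\|_\infty\le C\sqrt m\,h$ for $t\ge2s+3$. This is \eqref{eq:mainsup}.

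\emph{Step 4: infinite horizon for $\sigma=\sat$.} Write $G=Wx-x$ and $u=\sat(G/h)$, so that $G(t+h)=G(t)+h(Wu-u)$. Consider the Lur'e-type Lyapunov function
\[
U=\frac1N\sum_i\Psi(G_i),\qquad\Psi(v)=\int_0^v\sat(w/h)\,dw.
\]
Since $\Psi'$ is $(1/h)$-Lipschitz, for $t<mh$,
\begin{align*}
U(t+h)-U(t)&\le h\langle u,Wu-u\rangle+\tfrac h2\|Wu-u\|_N^2\\
&=\tfrac h2\bigl(\|Wu\|_N^2-\|u\|_N^2\bigr)\le-ch\|u\|_N^2.
\end{align*}
The last inequality is \eqref{eq:op} applied to $u=(x(t+h)-x(t))/h$.

On the second half of $\T$, Step 3 gives $\|G\|_\infty\le C\sqrt m\,h$. As $\Psi(G_i)\le\max\{h,|G_i|\}u_i^2$, each step there multiplies $U$ by at most $1-c/\sqrt m$. Hence $U(mh)\le Ce^{-c\sqrt m}$. In particular, every component is unsaturated at time $mh$, and $\|G(mh)\|^2=2hNU(mh)=o(h^2)$.

Bai and Yin \cite{BY} proved that $\limsup_N\|W^k\|\le(k+1)g^k$ almost surely for each fixed $k$. By submultiplicativity, $\|W^k\|\le C\vartheta^k$ for all $k$ with high probability. By induction, $G(mh+kh)=W^kG(mh)$, and no component saturates again. Since $x=-\sum_{l\ge0}W^lG$, we conclude that $\|x(mh+kh)\|\le h\vartheta^k$ for all $k\ge0$. \hfill$\square$

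\subsection{Optimality of the Settling Time}

The next theorem shows that the time in Theorem~\ref{th:upper} has the right order, including the base $2$.

\begin{theorem}\label{th:lower}
Let $0<g<1$, and let Assumption~\ref{as} hold with each $x_i(0)$ uniform on $[-1,1]$. There are $c,h_0>0$, depending only on $g$, such that the following holds with high probability. If $h\le\eps\le h_0$, then
\[
\|x(t)\|_N\ge\eps\qquad\text{and}\qquad\|x(t)\|_\infty> t+\tfrac14
\]
at every sampling time $t\le c\,2^{\log^*(1/\eps)}$.
\end{theorem}

\textit{Proof:} Take $h_0\le1/20$. All times used below are $\mathcal O(2^{\log^*N})$, so they lie within the horizon. Let $\xi'$ be an independent copy of $\xi$, and put
\begin{equation}\label{eq:rho}
\rho(t):=\E\,\xi z(t)=\tfrac12\E(\xi-\xi')\bigl(F_{0,t}(\xi,Y)-F_{0,t}(\xi',Y)\bigr).
\end{equation}
By Lemma~\ref{lem:rl}(a), the last integrand is nonnegative and nonincreasing in $t$. Thus $\rho$ is nonincreasing and $0\le\rho\le1/3$. Also $\rho(t)\ge c$ for $t\le1/2$, since solutions starting $3/2$ apart are then still at least $1/2$ apart.

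\emph{Step 1: pushing a player away.} By \eqref{eq:gram}, $1/2\le\|x(0)\|_N\le1$. Gaussian regression on $Y(0)$ gives
\[
Y(v)=\Lambda\,\langle x(0),x(v)\rangle+Y^\perp(v).
\]
Here $\Lambda$ is centered Gaussian, has variance in $[g^2,4g^2]$, and is independent of $Y^\perp$. By \eqref{eq:Q}, the values of $Y^\perp$ have standard deviation at most $Q$. Its increments have standard deviation at most $h$.

Split the times in $[0,2t]$ into at most $80t+1$ blocks of diameter at most $1/40$. On each block, the first value of $|Y^\perp|$ is at most $1/20$ with probability at least $c$. The sum of the absolute increments is at most $1/20$ with probability at least $1/2$. The Gaussian correlation inequality \cite{Roy} states that symmetric convex events are nonnegatively correlated under a centered Gaussian law. Hence $\PP(\max_{[0,2t]}|Y^\perp|\le0.1)\ge e^{-C(t+1)}$.

Suppose that
\begin{equation}\label{eq:above}
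\rho(t)\ge30(t+3)h.
\end{equation}
Let $\mathcal A_t$ be the event that $\max_{[0,2t]}|Y^\perp|\le0.1$ and $t+2\le\Lambda\rho(t)\le t+3$. Then
\begin{equation}\label{eq:prob}
\PP(\mathcal A_t)\ge\exp\bigl(-C(t+3)^2/\rho(t)^2\bigr).
\end{equation}
On $\mathcal A_t$, \eqref{eq:corr} and \eqref{eq:above} give
\begin{equation}\label{eq:field}
|Y(v)-\Lambda\rho(v)|\le0.2\qquad(0\le v\le2t).
\end{equation}
In particular, $Y(v)\ge t+1.8$ for $v\le t$. Every solution starting in $[-1,1]$ therefore rises at full speed:
\begin{equation}\label{eq:rise}
F_{0,t}(\xi,Y)=\xi+t\qquad\text{on }\mathcal A_t.
\end{equation}

\emph{Step 2: the return trip.} Fix a multiple $\ell$ of $h$ in $[1/20,1/10]$. Call $t$ a \emph{drop time} if
\[
\rho(t+\ell)\le\frac{\rho(t)}{5(t+3)}.
\]
Let $t$ be a drop time satisfying \eqref{eq:above}. On $\mathcal A_t$, consider the solutions starting from $\xi\in[0.9,1]$ and $\xi'\in[0.5,0.6]$. They are at least $0.3$ apart at time $t$, and hence at least $0.1$ apart up to time $t+\ell$.

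By \eqref{eq:rise} and the speed limit, both solutions are at least $0.5$ on $[t,2t]$. By \eqref{eq:field}, $Y\le0.4$ on $[t+\ell,2t]$. On that interval both fall at full speed, so their distance is preserved. Thus \eqref{eq:rho} and \eqref{eq:prob} yield
\begin{equation}\label{eq:double}
\rho(2t)\ge\exp\bigl(-C_1(t+3)^2/\rho(t)^2\bigr)
\end{equation}
for some constant $C_1\ge30$. Enlarge $C_1$ so that the right side is also at most $\PP(\mathcal A_t)/16$ whenever \eqref{eq:above} holds.

\emph{Step 3: iteration.} Choose $t_0\in\T\cap[1/4,1/2]$, and put $t_k=2^kt_0$ and $b_{k+1}=\exp(b_k^5)$. Take the constant $b_0$ so large that $\rho(t_0)\ge1/b_0$ and, for all $k$,
\[
b_k\ge\max\bigl\{(10t_k+15)^{20t_k+1},\ C_1(2t_k+3)^2\bigr\}.
\]
We claim that if $\rho(t_k)\ge1/b_k$ and $h\le1/b_{k+1}$, then $\rho(t_{k+1})\ge1/b_{k+1}$.

Examine the times $t_k,t_k+\ell,\dots$ that precede $2t_k$. There are at most $20t_k+1$ of them. After each one that is not a drop time, $\rho$ loses a factor of at most $10t_k+15$. If none is a drop time, then $\rho(2t_k)\ge b_k^{-2}\ge1/b_{k+1}$. Otherwise, the first drop time $t'$ has $\rho(t')\ge b_k^{-2}$. It satisfies \eqref{eq:above}, because $h\le b_k^{-3}$. Then \eqref{eq:double} gives $\rho(2t_k)\ge\rho(2t')\ge\exp(-b_k^5)$, which proves the claim.

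Choose $k_0$ with $10b_0^5\le E_{k_0}$. By induction, $10b_k^5\le E_{k+k_0}$ for all $k$. Now let $k=\log^*(1/\eps)-k_0-2$, which is nonnegative if $h_0$ is small. Then $10b_{k+1}<1/\eps\le1/h$. The claim therefore gives $\rho(t)\ge1/b_k$ for all $t\le t_k$, and $t_k\ge c2^{\log^*(1/\eps)}$.

For these $t$, \eqref{eq:corr} gives $\|x(t)\|_N\ge1/b_k-3h\ge\eps$. They also satisfy \eqref{eq:above}, so by \eqref{eq:rise},
\[
\E(z(t)-t-\tfrac12)_+\ge\PP(\mathcal A_t)/16\ge1/b_{k+1}>h^2.
\]
By \eqref{eq:test}, some player has $\hat x_i(t)>t+1/2$. Lemma~\ref{lem:rl}(c) then gives $x_i(t)>t+1/4$. \hfill$\square$

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{th:lower}, let $h\le N^{-1/10}$. Let $t_s$ be the first sampling time from which $\|x\|_\infty\le1/4$ holds on the rest of $\T$ (or forever, if $\sigma=\sat$). With high probability,
\[
c\,2^{\log^*N}\le t_s\le C\,2^{\log^*N}.
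\]
Moreover, hold $x$ constant between samples. For each fixed $t\ge1$, with high probability,
\[
\bigl|\log^*(1/\|x(t)\|_N)-\log_2t\bigr|\le C.
\]
\end{corollary}

\textit{Proof:} For large $N$, we have $\log^*N-1\le\log^*(1/h)\le\log^*N$ and $N^{1/14}h\le N^{-1/35}$. The first statement follows from \eqref{eq:mainsup} and from Theorem~\ref{th:lower} with $\eps=h$. For the second, apply each of the two theorems with $\eps=1/E_k$ for a suitable $k=\log_2t+\mathcal O(1)$, and use $h\to0$. \hfill$\square$

Thus there is no fixed time at which the error vanishes in the limit, even though the residual $\mathcal O(h)$ tends to zero.

\subsection{Failure Above the Threshold}

\begin{theorem}\label{th:super}
Let $g>1$, and let Assumption~\ref{as} hold with each $x_i(0)$ uniform on $[-1,1]$. There are $c,h_0>0$, depending only on $g$, such that if $h\le h_0$, then with high probability $\|x(t)\|_N\ge c$ for all $t\in\T$.
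\end{theorem}

\textit{Proof:} Let $D(t)$ be the distance, in $\|\cdot\|_N$, from the origin to the convex hull of $\{x(v):v\le t\}$. For small $h$, we have $D(0)\ge1/2$ by \eqref{eq:gram}. The speed limit gives $D(t+h)\ge D(t)-h$. It therefore suffices to find $c<1/4$ and $h_0\le c$ such that $D$ never takes a value in $[c,2c]$.

Suppose $D=D(t)>0$, and let $\bar x=\sum_{v\le t}\mu_vx(v)$ be the nearest point. Then $\langle\bar x,x(v)\rangle\ge D^2$ for all $v\le t$. The variable $\zeta=\sum_v\mu_vY(v)/(gD)$ is standard Gaussian, and
\[
\lambda(v):=\E\,\zeta Y(v)\ge gD\qquad(v\le t).
\]
Put $\Phi=\sum_v\mu_vF_{0,v}$, $Z=\Phi(\xi,Y)$ and $\phi(u)=\E\Phi(u,Y)$. The function $\phi$ is odd, nondecreasing and $1$-Lipschitz. For $b\ge0$, a shift of $\zeta$ and Lemma~\ref{lem:rl}(a) give
\[
\E\bigl[Ze^{b\zeta-b^2/2}\bigr]=\E\Phi(\xi,Y+b\lambda)\ge\E\phi(\xi-bgD)+bgD,
\]
with equality at $b=0$. Take right derivatives at $b=0$. Since $\xi$ is uniform,
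\[
\|Z\|_{L^2}\ge\E\,\zeta Z\ge gD\,(1-\phi(1)).
\]
On the other hand, $\|Z\|_{L^2}^2\ge\int_0^1\phi(u)^2du\ge\phi(1)^3/3$, and $\|Z\|_{L^2}\le D+3h$ by \eqref{eq:norm}. Consequently,
\begin{equation}\label{eq:barrier}
D+3h\ge gD\Bigl(1-\bigl(3(D+3h)^2\bigr)^{1/3}\Bigr).
\end{equation}
Choose $c<1/4$ with $g(1-(27c^2)^{1/3})\ge(1+g)/2$, and take $h_0<c\min\{1,g-1\}/6$. If $D\in[c,2c]$, then \eqref{eq:barrier} gives $3h\ge c(g-1)/2$, a contradiction. \hfill$\square$

\section{CONCLUSIONS}

In large Gaussian games, from initial errors independent of the interactions, the sampled relay tolerates every interaction strength $g<1$. This is the threshold that May's criterion gives for proportional feedback, and it requires neither diagonal dominance nor monotonicity. For uniformly distributed initial errors, the threshold is sharp on the horizon considered. For those errors, the finite settling time of the duopoly is replaced by a time of exact order $2^{\log^*(1/\eps)}$, down to the sampling residual.

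The analysis requires $h\ge N^{-1/8}$, so it does not describe the Filippov solutions of the unsampled relay at fixed $N$. The pure sign law, and the case $g>1$, are treated only over $N^{1/7}$ periods. Initial errors chosen as functions of $W$ and the critical case $g=1$ are also not covered.

\end{document}
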